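# NONMEASURABLE ESTIMATORS AND AMENABILITY IN THE HOFFMANN-JØRGENSEN THEORY OF ASYMPTOTIC EFFICIENCY

Claude

*Autonomous unpublished manuscript*

**AMS Subject Classifications:** Primary 62G20, 28A05, 43A07; Secondary 62G05, 03E15.

**Key Words and Phrases:** amenable group, convolution theorem, deconvolution, discrete mixture, efficient estimator, nonmeasurable estimator, undominated model.

## ABSTRACT

The convolution theorem of van der Vaart and Wellner allows estimators to be arbitrary maps. We ask whether such maps can achieve anything that measurable ones cannot. In a dominated model, every estimator with a tight limit law has a measurable equivalent.

We then consider bounded linear functionals of a discrete mixing distribution, observed through noise involving finitely many labels and finitely many elements of a countable group $\Gamma$. Here the answer is decided by amenability. If $\Gamma$ is amenable, every attainable rate of convergence is attained by a Borel estimator. If the rate $n^{-1/2}$ is attainable, some Borel estimator is also regular everywhere and achieves the convolution bound on a dense $G_\delta$ set. If $\Gamma$ is nonamenable and acts freely with an invariant probability, there is such a model in which a nonmeasurable estimator has these properties while no Borel estimator has any rate at all. In a derived model the bound is achieved at every point although no Borel estimator is consistent. These results are theorems of ZFC.

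## Outline

0. Introduction
1. Estimators and Measurability
2. Rates and Efficiency for Finite Kernels
3. An Amenability Theorem
4. Examples
5. Proofs for Section 1

## 0. Introduction

Van der Vaart and Wellner (1989), cited below as VW, divide efficiency theory into finding lower bounds (their question A) and finding estimators that achieve them (question B). They treat the first problem by means of Hoffmann-Jørgensen weak convergence, so that an estimator may be any map of the sample. Their convolution theorem shows that a regular estimator cannot beat the bound, however badly nonmeasurable it is. Two further questions suggest themselves:

**Question C:** Can a nonmeasurable estimator achieve the bound when no measurable one does?

**Question D:** If so, what feature of the model is responsible?

Nonmeasurability usually enters statistics as a side effect of a nonseparable range space, and one expects the answer to question C to be no. It is yes, even for a real parameter and discrete observations. Suppose that a random rotation of $R^3$, with unknown discrete distribution, is observed after multiplication by an independent error taking seven known values. For a suitable error law, the mean of the rotation has a bounded unbiased estimator, and an estimator of any of its entries can be made efficient at most points of the model. Yet no Borel estimator of its first entry converges at any rate (example 4.2). This cannot happen for finitely valued additive errors on the line.

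The difference between the two cases is amenability. Our main result, corollary 3.1, concerns a countable group acting freely with an invariant probability. The group is amenable if and only if nonmeasurable estimators never improve the rate for a bounded linear parameter in the mixture models that it generates. One consequence is that lower bounds derived from continuous prior distributions, unlike the convolution theorem, can be false for the estimators admitted by VW.

Nonmeasurable procedures have been shown to outperform measurable ones before, under additional axioms. Štěpán (1973) used the continuum hypothesis to identify limits in probability from a single sequence, and Blackwell (1980) showed that no Borel function does this; see also Mauldin, Preiss and von Weizsäcker (1983). Ben-David et al. (2019) found a learning problem that is solvable exactly when $2^{\aleph_0}<\aleph_\omega$. Hart (2019) and Pestov (2023) showed that it has no measurable solution. Larsson, Ramdas and Ruf (2026) characterize the existence of measurable tests in undominated models and contrast these with Le Cam's generalized tests, which need not be functions of the data.

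Outside estimation theory, nonamenability is a familiar source of problems having only nonmeasurable solutions; see Simon and Tomkowicz (2018) for Bayesian games, and Conley, Grebík and Pikhurko (2020) for linear equations on spheres. Within statistics, amenability is known from the Hunt–Stein theorem (Bondar and Milnes (1981)), where it allows a procedure to be made invariant. Here it allows a procedure to be made Borel. We know of no earlier result relating amenability to the measurability of estimators, or separating the two classes of estimators with respect to efficiency.

Section 1 gives definitions, disposes of dominated models, and states a uniformity lemma. Section 2 determines the attainable rates for kernels with finite noise and constructs efficient estimators. Section 3 proves the amenability theorem, and section 4 contains three examples. The proofs for section 1 are in section 5.

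## 1. Estimators and Measurability

### 1.1. Definitions

Let $X_1,\dots,X_n$ be i.i.d. in $\mathbf X$ with law $P$ from a given model, and let $\nu$ be a real parameter. An *estimator* is a sequence of arbitrary maps $T_n:\mathbf X^n\to R$. It is *Borel* if every $T_n$ is. Stars denote outer probabilities and measurable covers, and $\Rightarrow$ is weak convergence, as in VW.

**Definition 1.1.** A *rate* is a sequence $r_n\to0$ with $r_n\ge n^{-1/2}$. An estimator *has rate $r_n$ at $P$* if

$$\lim_{M\to\infty}\limsup_n P^{n*}(|T_n-\nu(P)|>Mr_n)=0 .$$

**Definition 1.2.** An estimator is *regular at $P$* if $\sqrt n(T_n-\nu(P_n))\Rightarrow Z$ under $P_n^n$, with one tight limit $Z$, for every sequence $P_n$ in the model such that

$$\int\{\sqrt n(dP_n^{1/2}-dP^{1/2})-\tfrac12h\,dP^{1/2}\}^2\to0\quad\text{for some }h\in L_2(P).\tag{1}$$

It *achieves the bound at $P$* if, in addition, $Z$ has the Gaussian law of the convolution theorem (VW, corollary 2.1) for some collection of such sequences whose scores $h$ form a linear space.

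Since regularity is required along all sequences (1), no larger linear tangent set can then give a larger bound.

### 1.2. Dominated models

For a single sequence of laws, approximation of a weakly convergent sequence by measurable maps is known (van der Vaart and Wellner (1996), section 1.10). In a dominated model one approximation serves all laws at once. We state this for the general setting of section 2 of VW.

**Theorem 1.1.** (Dominated models). Let $(\mathbf X_n,\mathbf A_n,\mu_n)$ be $\sigma$-finite measure spaces, $\mathbf B$ a Banach space, $R_n:\mathbf B\to\mathbf B$ linear, and $T_n:\mathbf X_n\to\mathbf B$ arbitrary. There are countably valued measurable maps $T_n'$ with the following property. Whenever $P_n\ll\mu_n$ and $c_n\in\mathbf B$ are such that $R_n(T_n-c_n)$ converges weakly under $P_n$ to a tight Borel limit, $\|R_n(T_n-T'_n)\|\to0$ in outer probability.

By lemma 1.8 of VW, $T'_n$ inherits all these limit laws. Thus question C concerns undominated models only.

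### 1.3. Discrete mixtures

Let $\Theta$ and $\mathbf X$ be standard Borel spaces and $K$ a Borel Markov kernel from $\Theta$ to $\mathbf X$. Write $Ku(\theta)=\int u\,dK_\theta$ and $gK=\int K_\theta\,dg(\theta)$, and let $\|g\|$ be the total variation norm of a signed measure $g$.

Let $\mathbf G$ be the set of *discrete* probability measures on $\Theta$. It is a complete metric space under $\|\cdot\|$, and all topological terms below refer to this metric. We observe a sample from $P_G=GK$, with $G\in\mathbf G$ unknown, and estimate $Gf=\int f\,dG$ for a bounded Borel function $f$. Definitions 1.1 and 1.2 are applied with $G$ as the index of the model.

Category arguments in estimation go back to Le Cam and Schwartz (1960). We use the following one.

**Lemma 1.1.** Suppose that $T_n$ has rate $r_n$ at every point of a nonmeager subset of $\mathbf G$. Then there are $G_0\in\mathbf G$, $\varepsilon\in(0,1)$, $M$ and $N$ such that, with $G^\varepsilon=(1-\varepsilon)G_0+\varepsilon G$,

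$$P_{G^\varepsilon}^{n*}(|T_n-G^\varepsilon f|>Mr_n)\le1/8\qquad\text{for all }n\ge N\tag{2}$$

in the following cases:

A. For every $G\in\mathbf G$.

B. If $T_n$ is Borel, for every Borel probability measure $G$ on $\Theta$.

Part B is where the two classes of estimators separate. A Borel estimator that works for discrete $G$ must also work for continuous $G$, which are not in the model.

## 2. Rates and Efficiency for Finite Kernels

**Definition 2.1.** $K$ is a *finite kernel* if, for some $c>0$:

(i) Every $K_\theta$ is purely atomic, with all atoms of mass at least $c$.

(ii) There is a Borel map $\tau:\mathbf X\to\Theta$ with $K_{\tau(x)}\{x\}\ge c$ for all $x$.

Throughout this section $K$ is finite. Every $P_G$ is then discrete, so *every* map on $\mathbf X^n$ is measurable for the completion of $P_G^n$, and no outer probabilities are needed. By (ii), for every nonzero finite signed measure $d$ on $\mathbf X$,

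$$H=|d|\circ\tau^{-1}/\|d\|\quad\text{satisfies}\quad HK\ge c\,|d|/\|d\| .\tag{1}$$

Define

$$\omega_d(\delta)=\sup\{|gf|:\ g\text{ a discrete signed measure},\ \|g\|\le1,\ \|gK\|\le\delta\},$$

and define $\omega_b(\delta)$ in the same way using all finite signed Borel measures $g$. Moduli of this kind, and their duality with linear estimators, are due to Donoho and Liu (1991); see also Polyanskiy and Wu (2019). The point here is that each class of estimators has its own modulus.

**Theorem 2.1.** (Attainable rates). Let $r_n$ be a rate.

A. The following are equivalent:

(i) Some estimator has rate $r_n$ on a nonmeager subset of $\mathbf G$.

(ii) $\omega_d(n^{-1/2})=O(r_n)$.

(iii) There are functions $u_n$ on $\mathbf X$ with $\|Ku_n-f\|_\infty+n^{-1/2}\|u_n\|_\infty=O(r_n)$.

In that case the sample mean of $u_n$ has root mean squared error $O(r_n)$ uniformly on $\mathbf G$.

B. If a Borel estimator has rate $r_n$ on a nonmeager set, then $\omega_b(n^{-1/2})=O(r_n)$.

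C. Suppose that $\Theta$ and $\mathbf X$ are compact metric spaces, $f$ is continuous, and $K$ maps $C(\mathbf X)$ into $C(\Theta)$. Then $\omega_b(n^{-1/2})=O(r_n)$ implies (iii) with continuous $u_n$.

Now let $U$ be the affine space of all bounded functions $u$, measurable or not, with $Ku=f$.

**Theorem 2.2.** (Achieving the bound). Suppose that some estimator has rate $n^{-1/2}$ on a nonmeager set. Then $U\ne\emptyset$, and there is an estimator such that:

A. It is regular at every $G\in\mathbf G$, with limit $N(0,\inf_{u\in U}\operatorname{Var}_{P_G}u)$.

B. It achieves the bound at every $G$ in a dense $G_\delta$ subset of $\mathbf G$.

**Proof of theorem 2.1.** We prove (i) ⇒ (ii) and B together. The measure $g$ is discrete in the first case and Borel in the second. Take $G_0,\varepsilon,M,N$ from lemma 1.1, let $n\ge N$, and put $a=\sqrt c/2$.

Suppose first that $g(\Theta)=0$, $\|g\|\le1$, and that $d=gK$ has $\|d\|\le an^{-1/2}$. Take $H$ as in (1), or any $H\in\mathbf G$ if $d=0$. Put

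$$G_\pm=g^\pm+(1-\|g\|/2)H,\qquad P_\pm=G_\pm^\varepsilon K .$$

Then $P_+-P_-=\varepsilon d$, and $P_-\ge\varepsilon c|d|/(2\|d\|)$ if $d\neq0$. Therefore

$$\chi^2(P_+,P_-)\le2\varepsilon\|d\|^2/c\le1/(2n).$$

It follows that $\chi^2(P_+^n,P_-^n)\le e^{1/2}-1<1$, so $P_+^n$ and $P_-^n$ differ by at most $1/2$ on any event. By (1.2) the two events $\{|T_n-G_\pm^\varepsilon f|\le Mr_n\}$ must intersect. Hence $|gf|\le2Mr_n/\varepsilon$.

For general $g$ with $\|g\|\le1$ and $\|gK\|\le n^{-1/2}$, we have $|g(\Theta)|=|gK(\mathbf X)|\le n^{-1/2}$. Apply the preceding bound to $(a/2)(g-g(\Theta)\delta_{\theta_0})$, with $\theta_0$ fixed. This gives

$$|gf|\le4Mr_n/(a\varepsilon)+\|f\|_\infty n^{-1/2}=O(r_n).$$

For (ii) ⇒ (iii), note that $|gf|\le\omega_d(\delta)\max(\|g\|,\|gK\|/\delta)$ for $g\in\ell^1(\Theta)$. Extend the functional $(g,gK)\mapsto gf$ to $\ell^1(\Theta)\times\ell^1(\mathbf X)$ by the Hahn–Banach theorem. The extension is represented by a pair of bounded functions, necessarily of the form $(f-Ku,u)$, and

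(a) $\qquad\|Ku-f\|_\infty+\delta\|u\|_\infty\le\omega_d(\delta)$.

Under (iii), the sample mean of $u_n$ has bias at most $\|Ku_n-f\|_\infty$ and standard deviation at most $n^{-1/2}\|u_n\|_\infty$. This proves the last assertion of A, and (i).

For C, give $C(\Theta)\times C(\mathbf X)$ the sum norm. By the Hahn–Banach and Riesz theorems, the distance from $(f,0)$ to the subspace $\{(Ku,\delta u)\}$ is the supremum of $|gf|$ over pairs $(g,g')$ with $\|g\|,\|g'\|\le1$ and $gK+\delta g'=0$. This supremum is $\omega_b(\delta)$. □

**Proof of theorem 2.2.** Theorem 2.1 provides uniformly bounded $u_n$ with $\|Ku_n-f\|_\infty\to0$. Any pointwise cluster point $u_0$ belongs to $U$, because each $K_\theta$ has finite support. Put $M=\|u_0\|_\infty$.

For $P=P_G$, let $v(G)=\inf_{u\in U}Pu^2$, and let $u_G$ be the element of least norm in the closure of $U$ in $L_2(P)$.

(1). *Construction.* We use sample splitting, as in Klaassen (1987). Let $m=\lfloor\sqrt n\rfloor$, and let $\mathbb P_m$ and $\mathbb P_m'$ be the empirical measures of the first and second blocks of $m$ observations. Put

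$$\xi=\|\mathbb P_m-P\|,\qquad\zeta=\|\mathbb P_m-\mathbb P'_m\|,\qquad\hat M=M+(\zeta+m^{-1/2})^{-1/4}.$$

Both $\xi$ and $\zeta$ tend to zero in probability, since $P$ is discrete. Jensen's inequality gives $E\xi\le E\zeta$, and both variances are $O(1/m)$ by the Efron–Stein inequality. Thus $\xi=O_P(\zeta+m^{-1/2})$. Consequently $\hat M\to\infty$ and $\hat M^2\xi\to0$ in probability.

Let $\hat u$ minimize $\mathbb P_mu^2$ over the pointwise compact set $\{u\in U:\|u\|_\infty\le\hat M\}$, and define, for $n>2m$,

(b) $\qquad T_n=(n-2m)^{-1}\sum_{i>2m}\hat u(X_i)$.

For any $u\in U$ we have $P\hat u^2\le Pu^2+2\hat M^2\xi$ as soon as $\hat M\ge\|u\|_\infty$. Since $U$ is affine,

$$P(\hat u-u_G)^2=P\hat u^2-v(G)\to0\quad\text{in probability}.$$

Also $P\hat u=Pu_G=Gf$. Conditioning on the first $2m$ observations now gives

(c) $\qquad\sqrt n(T_n-Gf)=n^{-1/2}\sum_{i\le n}(u_G(X_i)-Gf)+o_P(1)$.

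(2). *Regularity.* Suppose that $P_{G_n}$ satisfies (1.1). Every $u\in U$ is bounded, so

$$\sqrt n(G_nf-Gf)=\sqrt n(P_{G_n}-P)u\to Puh .$$

Hence $Puh$ is the same for all $u\in U$, and it equals $Pu_Gh$. Together with (c) and Le Cam's third lemma, this proves A.

(3). *A criterion for efficiency.* Let $g$ be finitely supported inside the support of $G$. For large $n$, $G+n^{-1/2}(g-g(\Theta)G)$ belongs to $\mathbf G$, and the corresponding score is $gK/P-g(\Theta)$. These scores form a linear space.

Let $L_G$ be the closure in $L_2(P)$ of the functions $gK/P$. If $u_G\in L_G$, then the influence function in (c) lies in the closure of the space of scores, so the bound is achieved.

The inner product of $gK/P$ with any $u\in U$ is $gf$. The projection of $u_G$ on $L_G$ therefore has squared norm

$$b(G)=\sup_g\Big\{2gf-\sum_x(gK)(x)^2/P(x)\Big\}\le v(G),$$

and $u_G\in L_G$ if and only if $b(G)=v(G)$.

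(4). *Equality on a dense $G_\delta$.* The function $v$ is an infimum of continuous functions, so it is upper semicontinuous. The function $b$ is lower semicontinuous, because for fixed $g$ the set of $G$ whose support contains that of $g$ is open, and the expression in braces is continuous there. Thus $\{v-b<\eta\}$ is open for every $\eta>0$, and it suffices to prove that it is dense.

Fix $G$ and $\varepsilon\in(0,1)$, and put $a=\sup_{H\in\mathbf G}b((1-\varepsilon)G+\varepsilon H)\le M^2$. We claim that

(d) $\qquad(1-\varepsilon)v(G)\le a$.

Let $g$ be finitely supported, and write $gK=wP+d$ with $w\in L_2(P)$ and $d\in\ell^1(\mathbf X)$. By (1) there is an $H\in\mathbf G$ whose support contains that of $g$ and which satisfies $HK\ge c|d|/(2\|d\|)$ if $d\ne0$. With $P'=(1-\varepsilon)P+\varepsilon HK$, the definition of $b$ and Minkowski's inequality give

$$|gf|\le\Big(a\sum_x\frac{(gK)(x)^2}{P'(x)}\Big)^{1/2}\le\Big(\frac{a\,Pw^2}{1-\varepsilon}\Big)^{1/2}+\Big(\frac{2a}{c\varepsilon}\Big)^{1/2}\|d\| .$$

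The infimum of the right side over all decompositions of a given measure defines a seminorm on $\ell^1(\mathbf X)$. Extend $gK\mapsto gf$ to a functional dominated by this seminorm. The extension is represented by a bounded function $u$ with $Ku=f$ and $Pu^2\le a/(1-\varepsilon)$. This proves (d).

For small $\varepsilon$, all the measures $(1-\varepsilon)G+\varepsilon H$ have $v\le v(G)+\eta/3$. By (d), one of them has $b>v(G)-2\eta/3$. This proves density, and B follows from Baire's theorem. □

## 3. An Amenability Theorem

Let a countable group $\Gamma$ act by Borel maps on a standard Borel space $S$. We use two standard characterizations of amenability (Paterson (1988)).

- If $\Gamma$ is amenable, then for each finite $D\subset\Gamma$ and $\eta>0$ there is a finite nonempty $F$ with $|\gamma^{-1}F\,\triangle\,F|\le\eta|F|$ for all $\gamma\in D$.
- If a finite set $D$ generates a nonamenable group $\Gamma$, then for some $C$

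$$\|g\|\le C\sum_{\gamma\in D}\|g(\gamma\,\cdot)-g\|\qquad\text{for all }g\in\ell^1(\Gamma).\tag{1}$$

**Definition 3.1.** Let $I$ and $J$ be finite sets of labels, $\Theta=S\times I$ and $\mathbf X=S\times J$. For $i\in I$ let $\mu_i$ be a finitely supported probability on $\Gamma\times J$, and assume that each $j\in J$ has positive probability under some $\mu_i$. The associated *$\Gamma$-kernel* takes $K_{(s,i)}$ to be the law of $(\gamma s,j)$, where $(\gamma,j)\sim\mu_i$.

Every $\Gamma$-kernel is finite. When $I$ and $J$ are singletons, the model is ordinary deconvolution.

**Theorem 3.1.** (Amenable groups). Let $\Gamma$ be amenable, $K$ a $\Gamma$-kernel, and $f$ bounded and Borel. Then:

A. $\omega_b=\omega_d$.

B. If some estimator has rate $r_n$ on a nonmeager set, then a Borel estimator has rate $r_n$ uniformly on $\mathbf G$.

C. The estimator in theorem 2.2 can be taken to be Borel.

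For the converse we use a model for the direction of time. Let $D\subset\Gamma$ be finite and contain the identity. Take $I=\{0,1\}$ and $J=D$, and with $\gamma$ uniform on $D$ put

$$K_{(s,0)}=\mathbf L(s,\gamma),\qquad K_{(s,1)}=\mathbf L(\gamma^{-1}s,\gamma),\qquad f(s,i)=i.\tag{2}$$

Identify an observation $(s,\gamma)$ with the ordered pair $(s,\gamma s)$. We then see one step of a random walk started at a hidden point, recorded either forwards or backwards. The parameter is the probability of a backward recording.

**Theorem 3.2.** (Direction of time). Suppose that $\Gamma$ is generated by $D$, acts freely, and preserves a Borel probability $\pi$ on $S$. In the model (2):

A. No Borel estimator has any rate on a nonmeager set.

B. If $\Gamma$ is amenable, then no estimator has any rate on a nonmeager set.

C. If $\Gamma$ is nonamenable, then theorem 2.2 applies. Its estimator is regular everywhere and achieves the bound on a dense $G_\delta$ set. It also achieves the bound at every $G$ whose support is $O\times I$ with $O$ a union of orbits.

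**Corollary 3.1.** Let a countable group $\Gamma$ act freely on $S$, preserving a Borel probability. The following are equivalent:

(i) $\Gamma$ is amenable.

(ii) For every $\Gamma$-kernel and bounded Borel $f$, each rate that some estimator has at all $G\in\mathbf G$ is also the rate of a Borel estimator at all $G\in\mathbf G$.

(iii) For every $\Gamma$-kernel and bounded Borel $f$, if some estimator is regular everywhere and achieves the bound on a dense $G_\delta$ set, then so does some Borel estimator.

**Proof.** A regular estimator has rate $n^{-1/2}$, so theorem 3.1 shows that (i) implies (ii) and (iii). A nonamenable group has a finitely generated nonamenable subgroup. Theorem 3.2, applied to this subgroup, refutes both (ii) and (iii). □

**Remark 3.1.** Every countable group has an action of the required kind, namely its shift on the free part of $[0,1]^\Gamma$.

**Remark 3.2.** Ritov and Bickel (1990) gave dominated models in which a finite bound cannot be achieved. In theorem 3.2.C the bound can be achieved, and measurability is the only obstacle.

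**Remark 3.3.** Finiteness of the noise cannot simply be omitted from theorem 3.1. On the torus $R^2/Z^2$, let $K_{(s,0)}$ and $K_{(s,1)}$ be uniform on the horizontal and vertical circles through $s$. Under the continuum hypothesis, some set is countable on every horizontal circle and co-countable on every vertical one (Sierpiński (1920)). Its indicator is an unbiased estimator of $G(i=1)$. But lemma 1.1.B, applied to Haar measure times $\delta_0$ and times $\delta_1$, excludes every rate for Borel estimators.

We will use the Arsenin–Kunugui theorem (Kechris (1995), theorem 18.18) in the following form. If $Y$ is standard Borel, $Z$ is Polish, and a Borel set $A\subset Y\times Z$ has compact sections $A_y$, then $\{y:A_y\neq\emptyset\}$ is Borel and $A$ contains the graph of a Borel map defined on that set.

The next lemma averages local solutions over a Følner set, a device familiar from the Hunt–Stein theorem and from measurable combinatorics.

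**Lemma 3.1.** Under the hypotheses of theorem 3.1, for every bounded $u$ and $\eta>0$ there is a Borel $u'$ with

$$\|u'\|_\infty\le\|u\|_\infty,\qquad\|Ku'-f\|_\infty\le\|Ku-f\|_\infty+\eta\|u\|_\infty .$$

**Proof.** Put $M=\|u\|_\infty$ and $\delta=\|Ku-f\|_\infty$. Let $D$ consist of the group elements occurring in the $\mu_i$, and choose a Følner set $F$ for $D$ and $\eta$. For $s\in S$, consider the arrays $w\in[-M,M]^{(F\cup DF)\times J}$ satisfying

(a) $\qquad\Big|\sum_{\gamma,j}\mu_i(\gamma,j)\,w(\gamma\alpha,j)-f(\alpha s,i)\Big|\le\delta\qquad$ for all $\alpha\in F$, $i\in I$.

They form a compact set, which contains $w(\beta,j)=u(\beta s,j)$. The conditions (a) are Borel in $(s,w)$ and do not involve $u$. We can therefore select a solution $w_s$ that is a Borel function of $s$. Define

$$u'(s,j)=|F|^{-1}\sum_{\beta\in F}w_{\beta^{-1}s}(\beta,j).$$

For $\gamma\in D$, substituting $\beta=\gamma\alpha$ gives

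$$u'(\gamma s,j)=|F|^{-1}\sum_{\alpha\in\gamma^{-1}F}w_{\alpha^{-1}s}(\gamma\alpha,j).$$

Replacing $\gamma^{-1}F$ by $F$ changes this by at most $M\eta$. Now average with respect to $\mu_i$. By (a) at the point $\alpha^{-1}s$, the term belonging to each $\alpha\in F$ is within $\delta$ of $f(s,i)$. □

**Proof of theorem 3.1.** For every bounded Borel $u'$ we have $\omega_b(\delta)\le\|Ku'-f\|_\infty+\delta\|u'\|_\infty$. Lemma 3.1 and (a) in the proof of theorem 2.1 thus give $\omega_b\le\omega_d$, which proves A. For B, apply lemma 3.1 to the functions $u_n$ of theorem 2.1, with $\eta=n^{-1/2}$.

For C, keep the notation of the proof of theorem 2.2. Let $s_1,\dots,s_m$ be the $S$-components of $X_1,\dots,X_m$, and let $O$ be the union of their orbits. The equations $Ku=f$ on $O\times I$ involve only values of $u$ on $O\times J$, and likewise for the complement. Hence we may take $\hat u=u_0$ outside $O\times J$.

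Describe the restriction of $\hat u$ to $O\times J$ by the array $(\hat u(\gamma s_k,j))$ in the Polish space $R^{\Gamma\times\{1,\dots,m\}\times J}$. Call an array *admissible* if it assigns equal values to equal points, is bounded by $\hat M$, and solves the equations on $O\times I$. The pairs consisting of a value of $(X_1,\dots,X_{2m})$ and an admissible array form a Borel set with nonempty compact sections.

By the Arsenin–Kunugui theorem, the minimum of $\mathbb P_mu^2$ over a section is a Borel function of the data. The minimizers therefore also form a Borel set with nonempty compact sections, and a minimizer can be selected in a Borel way.

Lemma 3.1 supplies Borel functions $u'_n$ with $\|u'_n\|_\infty\le M$ and $\|Ku_n'-f\|_\infty\le1/n$. Let $\tilde u$ equal $\hat u$ on $O\times J$ and $u'_n$ elsewhere. Then $\tilde u(x)$ is jointly Borel in $x$ and the data, and

$$|P\tilde u-Gf|\le1/n,\qquad P(\tilde u-\hat u)^2\le4M^2P(O^c\times J)\le4M^2\xi\to0$$

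in probability. So the Borel estimator obtained by using $\tilde u$ in place of $\hat u$ has the same asymptotic expansion (c). Steps (2)–(4) of that proof use nothing else about the estimator. □

**Proof of theorem 3.2.** Let $g=\frac12(\pi\times\delta_1-\pi\times\delta_0)$. Invariance of $\pi$ gives $gK=0$, while $gf=1/2$. Thus $\omega_b\ge1/2$, and A follows from theorem 2.1.B. Part B follows from A and theorem 3.1.

For C, write $g\in\ell^1(\Theta)$ as a pair $(g_0,g_1)$ of functions on $S$. Then

(b) $\qquad gK(s,\gamma)=|D|^{-1}\{g_0(s)+g_1(\gamma s)\}$.

Since $D$ contains the identity, $\|g_0+g_1\|\le|D|\,\|gK\|$, and hence $\|g_1(\gamma\,\cdot)-g_1\|\le2|D|\,\|gK\|$ for $\gamma\in D$. The action is free, so (1) applies to $g_1$ on each orbit. Consequently

(c) $\qquad\|g\|\le C'\|gK\|\qquad$ for all $g\in\ell^1(\Theta)$.

Hence $\omega_d(\delta)\le C'\delta$, and theorems 2.1 and 2.2 apply. (The resulting elements of $U$ are essentially the bounded flows by which Block and Weinberger (1992) characterize nonamenability.)

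Now suppose that $G$ has support $O\times I$ with $O$ invariant, and put $P=P_G$. We must show that $u_G\in L_G$.

Since $u_G$ has least norm, the measure $u_GP\in\ell^1(\mathbf X)$ annihilates every bounded $w$ with $Kw=0$. It therefore lies in the closure of the range of $g\mapsto gK$. This range is closed by (c), so $u_GP=gK$ for some $g\in\ell^1(\Theta)$. Applying (c) to the restriction of $g$ to the complement of $O\times I$ shows that $g$ vanishes there.

For $\lambda>0$ let $g^\lambda=\operatorname{sign}(g)(|g|-\lambda)^+$. This is finitely supported inside the support of $G$. The function $t\mapsto\operatorname{sign}(t)(|t|-\lambda)^+$ is odd and 1-Lipschitz, so (b) gives $|g^\lambda K|\le|gK|$. Thus $g^\lambda K/P$ is dominated by $|u_G|$ and converges to $u_G$ pointwise as $\lambda\downarrow0$. The convergence therefore holds in $L_2(P)$. □

## 4. Examples

**Example 4.1.** (Additive errors). Suppose that $X=\theta+e$ in $R^k$, where $\theta$ has an unknown discrete law and the independent error $e$ has a known law with finite support. The values of $e$ generate an abelian, hence amenable, group. By theorem 3.1, nonmeasurable estimators cannot improve the rate for $Ef(\theta)$, for any bounded Borel $f$.

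**Example 4.2.** (Rotational errors). Let $a_1,a_2,a_3$ be the rotations through the angle $\arccos(-3/5)$ about the coordinate axes of $R^3$. They generate a free group of rank three (Lubotzky, Phillips and Sarnak (1986)). Let $X=e\theta$, where $\theta\in SO(3)$ has an unknown discrete law. The independent error $e$ is the identity with probability $p$, and each of the six rotations $a_k^{\pm1}$ with probability $(1-p)/6$. Assume that $0<p<2/5$.

*Every bounded $f$ has a bounded unbiased estimator.* Each orbit is a tree of degree six. Choose a root in each orbit and put $u=0$ there. Proceeding outwards, give all children of a vertex $\theta$ the common value that makes $Ku(\theta)=f(\theta)$.

Away from the root, the children carry weight $5(1-p)/6$, while $\theta$ and its parent carry weight $p+(1-p)/6$. The difference is $(2-5p)/3>0$, so induction gives

$$\|u\|_\infty\le3\|f\|_\infty/(2-5p).$$

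Thus the conclusions of theorem 2.2 hold for every bounded Borel $f$.

*For $p=1/16$, no Borel estimator of $E\theta_{11}$ has any rate.* The average of the six rotations is $-1/15$ times the identity matrix, so $Ee=Ee^{-1}=0$. Let $\pi$ be Haar measure and $dg=\theta_{11}\,d\pi$. Then $gK$ has density $x\mapsto E(e^{-1}x)_{11}=0$, whereas $\int\theta_{11}\,dg=1/3$. Apply theorem 2.1.B.

*A gap persists when all Borel mixing distributions are identifiable.* Write $K=p+(1-p)A$, where $A$ averages over the six rotations. By the Peter–Weyl theorem, the self-adjoint operator $A$ on $L_2(\pi)$ has a countable orthonormal basis of continuous eigenfunctions, whose span is uniformly dense in $C(SO(3))$. For $p$ outside a countable set, zero is not an eigenvalue of $K$. For such $p$, $gK=0$ implies $g=0$ for every finite signed Borel measure $g$.

On the tree, the spectrum of $A$ is $[-\sqrt5/3,\sqrt5/3]$ (Kesten (1959)). A finitely supported approximate eigenvector on the tree can be copied onto disjoint translates of a small ball in $SO(3)$. Hence the spectrum in $L_2(\pi)$ contains this interval. Since $p/(1-p)<2/3<\sqrt5/3$, the operator $K$ has nonzero eigenvalues $\lambda_k\to0$.

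The corresponding eigenfunctions are densities of measures $g_k$ with $\|g_k\|=1$ and $\|g_kK\|=|\lambda_k|$. Put $n_k=\lfloor\lambda_k^{-2}\rfloor$. Given any rate $r_n$, the uniform boundedness principle provides a continuous $f$ with $\sup_k|g_kf|/r_{n_k}=\infty$. By theorem 2.1.B, no Borel estimator of $Gf$ has rate $r_n$, although a nonmeasurable one has rate $n^{-1/2}$.

**Example 4.3.** (Efficiency without Borel consistency). Take the model of theorem 3.2.C, and fix a bounded $u$ with $Ku(s,i)=i$. In a new model, one observation is a sequence $(Y,W_1,W_2,\dots)$ of independent variables with

$$Y\sim N(\alpha,1),\qquad W_k\sim2^{-k}\sum_{l=1}^{2^k}K_{(s_{kl},\,i_k)} .$$

The number $\alpha$, the points $s_{kl}\in S$, and the sequence $\mathbf i=(i_k)\in\{0,1\}^{\mathbb N}$ are unknown. The parameter is

$$\nu=\alpha+\beta(\mathbf i),\qquad\beta(\mathbf i)=\limsup_kk^{-1}(i_1+\dots+i_k).$$

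Under each law in the model, every $W_k$ takes finitely many values. The $u(W_k)$ are therefore independent, uniformly bounded random variables with means $i_k$. By the strong law,

$$\limsup_kk^{-1}\sum_{j\le k}u(W_j)=\beta(\mathbf i)$$

outside a Borel null set. Let $T_n$ be the sample mean of the $Y$'s plus this limit superior, computed from the first observation. Then $\sqrt n(T_n-\nu)$ is exactly standard normal under every law in the model. So $T_n$ is regular and achieves the bound, that of the location submodel, *at every point*.

No Borel estimator is consistent. To see this, put $\alpha=0$, draw the $s_{kl}$ independently from $\pi$, and let $Q_{n,\mathbf i}$ be the resulting marginal law of the sample. The blocks formed by the $n$ copies of each $W_k$ are independent under $Q_{n,\mathbf i}$, and the law of block $k$ depends only on $i_k$.

The probability that two of its $n$ draws use the same index $l$ is at most $n^22^{-k}$. For either value of $i_k$, the law of block $k$ therefore differs from $(\pi\times\text{uniform}(D))^n$ by at most $n^22^{-k}$ on any event. It follows that $\mathbf i\mapsto Q_{n,\mathbf i}$ is continuous in total variation.

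If a Borel estimator $T_n'$ were consistent, dominated convergence would show that the continuous functions

$$\mathbf i\mapsto\int\big((T_n'\vee0)\wedge1\big)\,dQ_{n,\mathbf i}$$

converge pointwise to $\beta$. By Baire's theorem, $\beta$ would have a point of continuity. But it takes both values 0 and 1 on every nonempty open set.

## 5. Proofs for Section 1

**Proof of theorem 1.1.** We may take $\mu_n$ to be a probability. For $a\in\mathbf B$ let $e_a$ be a measurable cover, under $\mu_n$, of $\|R_n(T_n-a)\|\wedge1$, chosen to dominate it everywhere. The essential infimum of the family $\{e_a\}$ is $\rho_n=\inf_ke_{a_k}$ for some sequence $a_k$. Define $T_n'=a_k$ for the first $k$ with $e_{a_k}\le\rho_n+1/n$. Then

$$\|R_n(T_n-T_n')\|\wedge1\le\rho_n+1/n .$$

Suppose that $R_n(T_n-c_n)\Rightarrow Z$ under $P_n\ll\mu_n$, with $Z$ tight, and fix $\delta\in(0,1)$. Cover a compact set of probability greater than $1-\delta$ by finitely many small balls whose boundaries are null for $Z$. This yields disjoint open sets $O_1,\dots,O_k$, of diameter less than $\delta$, with $\sum_jP(Z\in O_j)>1-\delta$.

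By the portmanteau theorem (VW, lemma 1.3), for large $n$ there are measurable sets $A_j\subset\{R_n(T_n-c_n)\in O_j\}$ with $\sum_jP_n(A_j)>1-\delta$. If $x\in A_j$ and $a=T_n(x)$, then $\|R_n(T_n-a)\|\le\delta$ throughout $A_j$. So $\rho_n\le e_a\le\delta$ almost everywhere on $A_j$, for $\mu_n$ and hence for $P_n$. Thus $\rho_n\to0$ in $P_n$-probability. □

**Proof of lemma 1.1.** For integers $M$ and $N$, let

$$C_{M,N}=\{G\in\mathbf G:\ P_G^{n*}(|T_n-Gf|>Mr_n)\le1/8\text{ for all }n\ge N\}.$$

If $G_k\in C_{M,N}$ and $G_k\to G$, then $G_kf\to Gf$ and $\|P^n_{G_k}-P_G^n\|\to0$. Hence $P_G^{n*}(|T_n-Gf|>Mr_n+\eta)\le1/8$ for $n\ge N$ and $\eta>0$. Outer measure is continuous from below, so $C_{M,N}$ is closed.

These countably many closed sets cover a nonmeager set, so one of them contains a ball with some center $G_0$. Since $\|G^\varepsilon-G_0\|\le2\varepsilon$, part A follows.

For B, draw $\theta_1,\dots,\theta_L$ independently from the Borel measure $G$, and let $G_L\in\mathbf G$ be their empirical measure. Given $G_L$, draw a sample of size $n$ from $P_{G_L^\varepsilon}$. Replacing each repeated use of an index $l\le L$ by a fresh draw from $G$ couples this sample with one from $P^n_{G^\varepsilon}$. The two samples agree with probability at least $1-n^2/L$.

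Because $T_n$ is Borel, we may integrate (1.2) over $\theta_1,\dots,\theta_L$. For $n\ge N$ this gives

$$P^n_{G^\varepsilon}(|T_n-G^\varepsilon f|>Mr_n+\eta)\le1/8+n^2/L+\Pr(|G_Lf-Gf|>\eta).$$

Let $L\to\infty$ and then $\eta\downarrow0$. □

## BIBLIOGRAPHY

Ben-David, S., Hrubeš, P., Moran, S., Shpilka, A. and Yehudayoff, A., (2019). "Learnability can be undecidable," *Nature Machine Intelligence*, vol. 1, pp. 44–48.

Blackwell, D., (1980). "There are no Borel SPLIFs," *Ann. Probability*, vol. 8, pp. 1189–1190.

Block, J. and Weinberger, S., (1992). "Aperiodic tilings, positive scalar curvature, and amenability of spaces," *J. Amer. Math. Soc.*, vol. 5, pp. 907–918.

Bondar, J. V. and Milnes, P., (1981). "Amenability: a survey for statistical applications of Hunt–Stein and related conditions on groups," *Z. Wahrsch. verw. Geb.*, vol. 57, pp. 103–128.

Conley, C. T., Grebík, J. and Pikhurko, O., (2020). "Divisibility of spheres with measurable pieces," arXiv:2012.07567.

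Donoho, D. L. and Liu, R. C., (1991). "Geometrizing rates of convergence, II," *Ann. Statist.*, vol. 19, pp. 633–667.

Hart, K. P., (2019). "Machine learning and the Continuum Hypothesis," arXiv:1901.04773.

Kechris, A. S., (1995). *Classical Descriptive Set Theory*, Springer, New York.

Kesten, H., (1959). "Symmetric random walks on groups," *Trans. Amer. Math. Soc.*, vol. 92, pp. 336–354.

Klaassen, C. A. J., (1987). "Consistent estimation of the influence function of locally asymptotically linear estimators," *Ann. Statist.*, vol. 15, pp. 1548–1562.

Larsson, M., Ramdas, A. and Ruf, J., (2026). "A complete characterization of testable hypotheses," arXiv:2601.05217.

Le Cam, L. and Schwartz, L., (1960). "A necessary and sufficient condition for the existence of consistent estimates," *Ann. Math. Statist.*, vol. 31, pp. 140–150.

Lubotzky, A., Phillips, R. and Sarnak, P., (1986). "Hecke operators and distributing points on the sphere I," *Comm. Pure Appl. Math.*, vol. 39, pp. S149–S186.

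Mauldin, R. D., Preiss, D. and von Weizsäcker, H., (1983). "Orthogonal transition kernels," *Ann. Probability*, vol. 11, pp. 970–988.

Paterson, A. L. T., (1988). *Amenability*, American Mathematical Society, Providence.

Pestov, V. G., (2023). "On a result of K. P. Hart about non-existence of measurable solutions to the discrete expectation maximization problem," *Comment. Math. Univ. Carolin.*, vol. 64, pp. 353–358.

Polyanskiy, Y. and Wu, Y., (2019). "Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens," arXiv:1902.05616.

Ritov, Y. and Bickel, P. J., (1990). "Achieving information bounds in non and semiparametric models," *Ann. Statist.*, vol. 18, pp. 925–938.

Sierpiński, W., (1920). "Sur les rapports entre l'existence des intégrales $\int_0^1f(x,y)dx$, $\int_0^1f(x,y)dy$ et $\int_0^1dx\int_0^1f(x,y)dy$," *Fund. Math.*, vol. 1, pp. 142–147.

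Simon, R. S. and Tomkowicz, G., (2018). "A Bayesian game without $\epsilon$-equilibria," *Israel J. Math.*, vol. 227, pp. 215–231.

Štěpán, J., (1973). "The probability limit identification function exists under the continuum hypothesis," *Ann. Probability*, vol. 1, pp. 712–715.

Vaart, A. W. van der and Wellner, J. A., (1989). "Prohorov and continuous mapping theorems in the Hoffmann-Jørgensen weak convergence theory, with applications to convolution and asymptotic minimax theorems," *Preprint*, Free University, Amsterdam, and University of Washington.

Vaart, A. W. van der and Wellner, J. A., (1996). *Weak Convergence and Empirical Processes*, Springer, New York.
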